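# A Short Proof that Graph Inference from a Walk for Trees of Bounded Degree is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a string $x$ of colors, the graph inference from a walk asks for a smallest edge-colored graph, in a prescribed class, that has a walk covering all its edges and spelling $x$. Maruyama and Miyano proved that, for every fixed $k\ge 3$, the problem is NP-complete for trees of degree at most $k$, even with $k+1$ colors. We give a short proof of this theorem by a single reduction from graph coloring, which works directly for every $k\ge3$ with $k+1$ colors. A padded form of the reduction shows that the problem for $(1,1)$-caterpillars is NP-complete with four colors. It also shows that, unless P = NP, neither problem can be approximated in polynomial time within $|x|^\delta$ for any fixed $\delta<1/6$.

## 1 Introduction

A walk through an undirected edge-colored graph produces a string, namely the colors of the edges in the order in which they are crossed. The *graph inference from a walk* for a class $C$ goes in the other direction. From the string alone, one must find a graph in $C$ with the fewest edges that has a walk producing the string and covering every edge.

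Aslam and Rivest [1] solved the problem in polynomial time for linear chains and cycles. Raghavan [7] improved the running time to $O(|x|\log|x|)$, where $x$ is the input string, and Narisada et al. [6] made it linear. Raghavan also proved that minimizing the number of nodes is NP-complete for graphs of bounded degree $k\ge3$. For trees with no degree bound, Maruyama and Miyano [5] gave a linear-time algorithm.

The case of trees of bounded degree $k\ge 3$ was settled by Maruyama and Miyano [3, 4], who proved NP-completeness with $k+1$ colors. They also observed that the problem is easy with $k$ colors. Their proof in [3], the only one we know, starts from vertex cover. A long anchor string forces the walk to return repeatedly to one node, a template tree is shown to be rigid by a case analysis, and vertex and edge gadgets are then placed in the template. The alphabet grows with the instance, so a second construction encodes it with four colors, and a further modification handles larger $k$. The verification of these last two steps is left to the reader.

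This paper proves the same theorem with no anchor, template or encoding, and without determining the shape of the tree. Each vertex of a graph $G$ becomes one pass along a long path with pendant edges. Nonadjacent vertices can use the same path. Adjacent vertices can share only a short piece of it, since otherwise some node would meet all $k+1$ colors. So at almost every position along the path, the tree edges in use give a proper coloring of $G$, and counting these edges finishes the proof.

Three ingredients have precedents. Describing a vertex by one of three symbols per edge (first end, second end, not an end), so that compatible descriptions correspond to independent sets, is a standard device in reductions from coloring. The heights in Section 3 are a numerical substitute for the edge-folding of [3, 5]. The padding in Section 4 uses the observation of Aslam and Rivest [1] that a walk reading $yy^Ry$ can either go straight or double back.

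Section 2 fixes the terminology, and Section 3 proves the theorem. Section 4 treats caterpillars over a constant alphabet. Section 5 strengthens the inapproximability bound of [3] from every ratio below 2 to $|x|^\delta$ for every fixed $\delta<1/6$. Sections 4 and 5 answer the first three open problems of [3], the two on approximation under the assumption P ≠ NP.

## 2 Preliminaries

We write $|x|$ for the length of a string $x$, $x^R$ for its reversal, $\varepsilon$ for the empty string, and $\prod$ for concatenation.

Every edge of a tree carries a *color* from an alphabet $\Sigma$, and adjacent edges may have the same color. A *partial walk* is a sequence of steps along edges, each step starting where the previous one ended. Edges may be reused, even immediately. Its *trace* is the string of colors of its steps. A *walk for $x$* is a partial walk with trace $x$ that uses every edge, and a tree having one *realizes* a walk for $x$. An occurrence of a substring in $x$ determines a *subwalk*. A *linear chain with label $s$* is a path whose edge colors spell $s$ from its first node to its last.

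The graph $G$ from which we reduce is simple and has no edge colors. Its chromatic number $\chi(G)$ is the least number of independent sets that partition its vertices. Deciding whether $\chi(G)\le3$ is NP-complete [2]. This is the only outside result used in Sections 3 and 4.

## 3 Inferring a tree of bounded degree $k$ from a walk

For a class $C$, the decision problem GIW($C$) is the following.

**Instance:** A string $x$ and a positive integer $K$.

**Problem:** Does some graph in $C$ with at most $K$ edges realize a walk for $x$?

Let $k$-Deg-Tree be the class of trees of maximum degree at most $k$.

**Theorem 1** (Maruyama and Miyano [3, 4]). *For every fixed $k\ge3$, GIW($k$-Deg-Tree) is NP-complete, even over an alphabet of $k+1$ colors.*

We use one elementary property of trees. It holds because the first repetition of a node would close a cycle.

**Fact 1.** *If no two consecutive steps of a partial walk in a tree use the same edge, then it is the unique simple path between its ends.*

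**Proof of Theorem 1.** The problem is in NP, since a tree realizing a walk for $x$ has at most $|x|$ edges and can be guessed together with the walk.

Let $G=(V,E)$, where $V=\{1,\dots,n\}$, $E=\{e_1,\dots,e_m\}$ and $m\ge1$. Repeat the list of edges periodically by setting $e_{i+m}=e_i$. Put
$$\Sigma=\{a,b,c_1,\dots,c_{k-1}\},\qquad N=4m^2+1,\qquad H=(k-1)(N-1).$$
Let $s=s_1s_2\cdots s_N$ be the alternating string $abab\cdots a$. For $v\in V$ and $1\le i<N$, let
$$h_{v,i}=\begin{cases}c_1c_1\,c_2c_2\cdots c_{k-2}c_{k-2}&\text{if $v$ is the smaller end of $e_i$,}\\ c_{k-1}c_{k-1}&\text{if $v$ is the larger end of $e_i$,}\\ \varepsilon&\text{otherwise.}\end{cases}$$
The instance is given by
$$y_v=s_1\,h_{v,1}\,s_2\,h_{v,2}\cdots h_{v,N-1}\,s_N,\qquad x=\prod_{v=1}^n\bigl(y_v\,s^R\bigr),\qquad K=3N+H.$$
It is computable in polynomial time.

**Example.** Let $k=3$, and write $c,d$ for $c_1,c_2$. If $G$ has the two edges $e_1=\{1,2\}$ and $e_2=\{2,3\}$, the strings begin as follows:
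$$\begin{array}{lccccccccc}
y_1=&a&cc&b&&a&cc&b&&a\cdots\\
y_2=&a&dd&b&cc&a&dd&b&cc&a\cdots\\
y_3=&a&&b&dd&a&&b&dd&a\cdots
\end{array}$$

We show that $\chi(G)\le3$ if and only if some tree of degree at most $k$ with at most $K$ edges realizes a walk for $x$.

Suppose that $V$ is partitioned into at most three nonempty independent sets. Take a linear chain with label $s$ for each set, and identify the first nodes of these chains to form a root. For each $v$ and $i$, take the node between $s_i$ and $s_{i+1}$ on the chain of the set containing $v$, and attach to it one pendant edge for each color occurring in $h_{v,i}$.

The two ends of $e_i$ use different chains, so no node receives more than $k-2$ pendant edges. The root has degree at most 3. Thus all degrees are at most $k$. There are $k-1$ pendant edges for each $i$, so the tree has at most $3N+H=K$ edges. To read $y_vs^R$, go from the root along the chain of $v$, crossing each pendant edge attached for $v$ out and back, and then return directly. Doing this for $v=1,\dots,n$ gives a walk for $x$.

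Conversely, let $T$ be any tree of degree at most $k$ that realizes a walk for $x$, and fix such a walk. We give each node of $T$ an integer *height*. Let the colors act on the integers as follows:

- $a$ exchanges $2j$ and $2j+1$, for every integer $j$;
- $b$ exchanges $2j-1$ and $2j$, for every integer $j$;
- each $c_r$ fixes every integer.

Root $T$ at the start of the walk and give the root height 0. The height of any other node is obtained by applying the color of its parent edge to the height of its parent. Each color acts as its own inverse, so crossing an edge in *either* direction applies its color to the current height.

The letter $s_i$ exchanges $i-1$ and $i$. Hence $y_v$ leads from height 0 to height $N$, and $s^R$ leads back to height 0. Every subwalk for a $y_v$ therefore starts at height 0, which gives the following.

**Claim 1.** *In the subwalk for $y_v$, the step for $s_i$ goes from height $i-1$ to height $i$, and the steps for $h_{v,i}$ stay at height $i$.*

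Let $f_i(v)$ be the edge of $T$ used by the step for $s_i$ in the subwalk for $y_v$.

**Claim 2.** *Let $\{u,v\}\in E$ and $i<j$. If $f_i(u)=f_i(v)$ and $f_j(u)=f_j(v)$, then $j-i<m$.*

**Proof.** Suppose that $j-i\ge m$. By periodicity, $e_p=\{u,v\}$ for some $p$ with $i\le p<j$. Consider the subwalks for the parts of $y_u$ and $y_v$ from $s_i$ to $s_j$ inclusive. By Claim 1, both start at the lower end of $f_i(u)$ and finish at the upper end of $f_j(u)$.

In both subwalks, delete each pair of steps $c_rc_r$ that crosses one edge out and back. Afterwards, two consecutive steps either have different colors or form a pair $c_rc_r$ that was not deleted. In both cases they use different edges. By Fact 1, the two subwalks have become the same path.

On this path, the steps between $s_p$ and $s_{p+1}$ come from $h_{u,p}$, and they also come from $h_{v,p}$. These two strings have no color in common, so there are no such steps. Thus the steps for $s_p$ and $s_{p+1}$ meet at a node $z$, and every pair $c_rc_r$ of $h_{u,p}$ and of $h_{v,p}$ went out from $z$ and back. So $z$ meets edges of all the $k+1$ colors $a,b,c_1,\dots,c_{k-1}$, contrary to the degree bound. □

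**Claim 3.** *$T$ has at least $\chi(G)(N-m^2)+H$ edges.*

**Proof.** Call $i\in\{1,\dots,N\}$ *bad* if $f_i(u)=f_i(v)$ for some $\{u,v\}\in E$. By Claim 2, each edge of $G$ makes at most $m$ indices bad, so at least $N-m^2$ indices are not bad. For each of these, $f_i$ gives different values to adjacent vertices, and so it takes at least $\chi(G)$ values. These values are edges between heights $i-1$ and $i$, so different indices give different edges. Hence $T$ has at least $\chi(G)(N-m^2)$ edges colored $a$ or $b$.

For $1\le i<N$, each color $c_r$ occurs in $h_{v,i}$ for an end $v$ of $e_i$. By Claim 1, $T$ has an edge of color $c_r$ with both ends at height $i$. This gives $(k-1)(N-1)=H$ further edges. □

If $\chi(G)\ge4$, Claim 3 shows that $T$ has at least $4(N-m^2)+H=K+1$ edges. So a tree with at most $K$ edges exists only if $\chi(G)\le3$. This proves Theorem 1. □

## 4 Inferring a caterpillar from a walk

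A *$(d,l)$-caterpillar* consists of a path, its *backbone*, with at most $d$ pendant paths of length at most $l$ attached to each backbone node. Its degree is at most $d+2$. We allow $l=\infty$, meaning that the lengths are unrestricted. For finite $l$, NP-completeness over an unbounded alphabet is due to Maruyama and Miyano [3], who asked whether a constant alphabet suffices.

**Theorem 2.** *For every fixed integer $d\ge1$ and every fixed $l$ with $1\le l\le\infty$, GIW($(d,l)$-Caterpillar) is NP-complete, even over an alphabet of $d+3$ colors.*

**Proof.** For membership in NP, guess the tree, its backbone and the walk. For hardness, put $k=d+2$, keep the notation of Section 3, and replace $x$ by
$$x'=\prod_{v=1}^n\bigl((ss^R)^n\,y_v\,s^R\bigr).$$
The string $ss^R$ leads from height 0 to height 0, so every subwalk for a $y_v$ still starts at height 0. Claims 1–3 used nothing else about the context of the strings $y_v$. They therefore hold for every tree of degree at most $k$ that realizes a walk for $x'$.

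**Claim 4.** *Some $(k-2,1)$-caterpillar with $\chi(G)N+H$ edges realizes a walk for $x'$.*

**Proof.** Partition $V$ into $q=\chi(G)$ independent sets, and take a linear chain with label $s$ for each. Join the chains end to end, in alternating directions, to form a backbone with label $s\,s^R\,s\cdots$. Let $z_0,\dots,z_q$ be the ends of the chains in backbone order, so that each chain reads $s$ from its end of even index. Attach pendant edges to the chains exactly as in Section 3. The result is a $(k-2,1)$-caterpillar with $qN+H$ edges.

By reading $ss^R$ from a node $z_{2j}$, we can return to $z_{2j}$, or move to either of $z_{2j\pm2}$ if it exists. Since $q\le n$, the string $(ss^R)^n$ can take us from any node $z_{2j}$ to the even end of the chain of $v$. From there we read $y_vs^R$ as in Section 3, returning to that end. Starting at $z_0$ and doing this for $v=1,\dots,n$ covers every edge. □

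If $\chi(G)\le3$, Claim 4 gives a $(d,l)$-caterpillar with at most $K$ edges that realizes a walk for $x'$. If $\chi(G)\ge4$, Claim 3 excludes every tree of degree at most $d+2$ with at most $K$ edges, and hence every such caterpillar. □

## 5 Approximability

An algorithm has *ratio $\rho$* for the class $C$ if, on input $x$, it returns a graph in $C$ that realizes a walk for $x$ and has at most $\rho$ times the minimum number of edges.

We use the following theorem of Zuckerman [8]. For every fixed $\epsilon>0$, unless P = NP, no polynomial-time algorithm approximates the chromatic number of $n$-vertex graphs within a factor $n^{1-\epsilon}$.

**Theorem 3.** *Fix $k\ge3$ and $0<\delta<1/6$. Let $C$ be $k$-Deg-Tree, or $(k-2,l)$-Caterpillar for a fixed $l$ with $1\le l\le\infty$. Unless P = NP, no polynomial-time algorithm has ratio $|x|^\delta$ for $C$, even over an alphabet of $k+1$ colors.*

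**Proof.** Suppose that such an algorithm returns a tree with $t$ edges on the input $x'$. Claims 3 and 4 give
$$\chi(G)(N-m^2)\;\le\;t\;\le\;|x'|^\delta\bigl(\chi(G)N+H\bigr)\;\le\;|x'|^\delta\,k\,\chi(G)\,N.$$
Since $N-m^2\ge 3N/4$, it follows that
$$\chi(G)\;\le\;\frac{t}{N-m^2}\;\le\;\frac{4k}{3}\,|x'|^\delta\,\chi(G).$$
Now $|x'|=2n(n+1)N+2H=O(n^6)$, so we have approximated $\chi(G)$ within a factor $O(n^{6\delta})$. For $\epsilon=(1-6\delta)/2$ and all large $n$, this factor is at most $n^{1-\epsilon}$. Edgeless graphs and graphs of bounded size can be handled exactly. By Zuckerman's theorem, P = NP. □

## Concluding Remarks

One reduction from graph coloring proves NP-completeness for trees of bounded degree $k\ge3$ with $k+1$ colors, and its padded form gives Theorems 2 and 3. Maruyama and Miyano also show MAXSNP-hardness under L-reductions. We have not reproved that separate result, although Theorem 3 implies its consequence that there is no polynomial-time approximation scheme unless P = NP.

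The case $l=\infty$ of Theorem 2 answers part of the fourth open problem of [3]. Two questions are not settled here:

1. What is the complexity of the problem for caterpillars when the number of pendant paths at a node is unbounded?
2. How far can the exponent $1/6$ in Theorem 3 be raised?

## References

[1] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proc. 3rd Workshop on Computational Learning Theory*, pages 359–370, 1990.

[2] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1:237–267, 1976.

[3] O. Maruyama and S. Miyano. Graph inference from a walk for trees of bounded degree 3 is NP-complete. RIFIS Technical Report 94, Kyushu University, 1994.

[4] O. Maruyama and S. Miyano. Graph inference from a walk for trees of bounded degree 3 is NP-complete. In *Mathematical Foundations of Computer Science 1995*, Lecture Notes in Computer Science 969, Springer, 1995.

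[5] O. Maruyama and S. Miyano. Inferring a tree from walks. *Theoret. Comput. Sci.*, 161:289–300, 1996.

[6] S. Narisada, D. Hendrian, R. Yoshinaka and A. Shinohara. Linear-time online algorithm for inferring the shortest path from a walk. arXiv:1806.09806, 2018.

[7] V. Raghavan. Bounded degree graph inference from walks. *J. Comput. System Sci.*, 49:108–132, 1994.

[8] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
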